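\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand\mcT{\mathcal{T}}
\newcommand\mcS{\mathcal{S}}
\newcommand\RR{\mathbb{R}}
\newcommand\MPA{\mathrm{MPA}}
\newcommand\Fr{\mathrm{Fr}}

\begin{document}
\title{The Majority Predictor Accuracy Is Exact for Deep Minimum-Norm Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The majority predictor accuracy (MPA) is known to bound the accuracy of a transferred model from below. We prove a converse. On any binary source dataset, once the depth exceeds a polynomial in the sample size and the inverse class separation, every minimum-norm ReLU network has a last hidden layer made of copies of one neuron. Its features are an exact affine function of its output on the whole input space. For interpolating networks, no head retrained on the same inputs can therefore beat the MPA in training accuracy, and an affine head attains it. We also obtain two-sided bounds on the true risk that contain no complexity term for the network.
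\end{abstract}

\section{Introduction}

A transferability measure tries to predict how well the frozen features of a source model will serve a target task. Several successful measures never look at the features, and use only the source labels or outputs~\cite{tran,leep,mpa}. The simplest is the \emph{majority predictor accuracy} (MPA) of Nguyen et al.~\cite{mpa}. Under an assumption on the target head, they proved that the transferred model is at least as accurate as the MPA, up to the source error and a complexity term. With binary source tasks, they also measured correlations near $0.95$ between the MPA and the test accuracy.

A lower bound cannot explain such agreement. The features might carry far more information than the source label, and then a retrained head could do far better than the MPA. An explanation has to show that training on the source task discards this information.

We show that depth and weight decay discard it completely. Take a fully connected ReLU network of smallest parameter norm that fits $n$ binary labels, and let $\Delta$ be the distance between the two classes. If the depth is at least a fixed polynomial in $n/\Delta$, then its features $w^*$ and its scalar output $F^*$ satisfy
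\[
 w^*(x)=(F^*(x)-b)\,v\qquad\text{for all }x\in\RR^d,
\]
for a number $b$ and a vector $v$. This identity has no error term, and it holds for every dataset and every minimizer.

The paper has three results: (1) the exact collapse above, for both interpolation and hard-margin training; (2) an equality between the MPA and the best training accuracy on shared inputs, with a two-sided bound on the true risk; and (3) an exact formula for linear transfer to a target task with different inputs.

\textbf{Related Work.} The convergence of training features to their class means is called neural collapse~\cite{papyan}. Much of its theory treats the features as free variables. In the deep version of that model, collapse is optimal for two classes~\cite{suk23} but can fail for more~\cite{suk24,garrod}. Results for networks trained end to end use batch normalization or special data~\cite{ergen}, or several final linear layers~\cite{jacot25}. The closest is that of S\'uken\'ik et al.~\cite{suk25}, who prove that optimal residual networks and transformers with normalization approach collapse on the training set as the depth grows. For plain ReLU networks of minimum norm, Timor et al.~\cite{timor} and Jacot~\cite{jacot23} show that most layers have approximately low rank. Our first estimate uses their comparison with a shallow network followed by a chain of single neurons. That penalized biases promote sparsity was shown for shallow univariate networks in~\cite{boursier}.

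To our knowledge, exact collapse at a finite depth was not known for plain ReLU networks on arbitrary data. Experiments indicate that collapse and excess depth can harm transfer~\cite{hui,tunnel}, while collapse over many source classes can help transfer to new classes~\cite{galanti}.

\section{Deep Transfer Learning: Formal Setting}
\label{sec:setting}

The source dataset is $\mcS=\{(x_i,s_i)\}_{i=1}^n$, with $x_i\in\RR^d$, $\|x_i\|\le1$ and $s_i\in\{1,2\}$. Both labels occur, and $\Delta>0$ is the smallest distance between two inputs with different labels.

Let $\sigma$ be the ReLU. A network $\theta$ with $L$ hidden layers computes $w^0(x)=x$ and
\begin{align*}
 w^l(x)&=\sigma(A^lw^{l-1}(x)+b^l),\qquad 1\le l\le L,\\
 F(x)&=A^{L+1}w^L(x)+b^{L+1}\in\RR .
\end{align*}
The hidden widths are fixed and at least $n^2$. The \emph{cost} of a network is the sum of the squares of its penalized parameters. We consider two ways of training.
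\begin{itemize}
\item[(R)] \emph{Interpolation.} All parameters are penalized. Minimize the cost subject to $F(x_i)=s_i$ for all $i$.
\item[(M)] \emph{Hard margin.} All parameters except $b^{L+1}$ are penalized. Minimize the cost subject to $F(x_i)\le1$ if $s_i=1$ and $F(x_i)\ge2$ if $s_i=2$.
\end{itemize}
These problems describe the square loss and the hinge loss with vanishing weight decay. A \emph{solution} is any global minimizer. We write $F^*$ for its output and $w^*=w^L$ for its feature extractor.

To transfer, we freeze $w^*$ and train a head $k$ that maps features to scores in $\RR^{m_T}$. On a target dataset $\mcT=\{(x_i,t_i)\}_{i=1}^n$ with labels in $[m_T]=\{1,\dots,m_T\}$, the empirical risk with margin $\gamma>0$ is
\[
 \widehat R_{\mcT,\gamma}(w,k)=\frac1n\sum_{i}\mathbf 1\big[k(w(x_i))_{t_i}<\gamma+\max_{t\ne t_i}k(w(x_i))_t\big].
\]
The true risk $R_T(w,k)$ is the probability that the label with the highest score is wrong, with ties broken by a fixed order on the labels.

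\section{Majority Predictor Accuracy}

\begin{definition}[\cite{mpa}]
The majority predictor accuracy is
\[
 \MPA(\mcT|\mcS)=\max_{\pi:\{1,2\}\to[m_T]}\frac1n\sum_{i=1}^n\mathbf 1[t_i=\pi(s_i)].
\]
A maximizing map is a majority predictor, denoted $f_{\mathrm{mp}}$.
\end{definition}

When the source model makes no training errors, Lemma~1 of~\cite{mpa} bounds the risk $\widehat R_{\mcT,\gamma}$ of the best head by $1-\MPA(\mcT|\mcS)$. It assumes that some head does as well as $f_{\mathrm{mp}}$ applied to the source predictions.

Approximate collapse cannot give the reverse inequality. If we append $\epsilon x$ to perfectly collapsed features, they move by at most $\epsilon$, yet a head can recover the whole input. A converse that holds for all heads requires exact collapse.

\section{Exact Collapse of the Source Model}
\label{sec:collapse}

The proof compares a solution with modified copies of itself. First we show that most layers place the training data near a ray. Next we show that the last layers do so as well, because biases are cheaper earlier in the network, where the signal can be made small. Finally we show that any remaining deviation costs more than an exact replacement for it.

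Put $Q=2n/\Delta\ge2$. The letter $C$ denotes quantities bounded by a fixed power of $Q$, and may change from line to line. The notation $O(\cdot)$ hides absolute constants only. Throughout this section $L$ is at least a sufficiently large fixed power of $Q$. We write
\[
 w^l_i=w^l(x_i),\quad a_l=\|A^l\|_{\Fr},\quad P_l=a_1\cdots a_l,
\]
and $P=P_{L+1}$. The \emph{excess} $X(\theta)$ of a network of any depth is its cost minus its number of weight matrices. We often use that $\sigma$ is $1$-Lipschitz and positively homogeneous.

\subsection{Basic Properties of Solutions}

\begin{lemma}
\label{lem:interp}
Let $g_1,\dots,g_n$ be vectors of norm at most $R$, and let $r_1,\dots,r_n\in\RR$ satisfy $|r_i-r_j|\le\Lambda\|g_i-g_j\|$. Some network with one hidden layer and no output bias maps each $g_i$ to $r_i$ at cost at most $4n^4\Lambda(1+R)+2\max_i|r_i|$.
\end{lemma}

\begin{proof}
A term $\mu\,\sigma(\omega\cdot(g,1))$ can be realized at cost $2|\mu|\,\|\omega\|$. In particular, a constant $r_i$ costs $2|r_i|$, which settles the case where all $g_i$ coincide.

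Otherwise let $u$ be a uniformly random unit vector in their span. For a fixed unit vector $e$ in the span, $\mathbb P(|u\cdot e|\le t)\le t\sqrt n$. By a union bound, some $u$ satisfies $|u\cdot(g_i-g_j)|\ge n^{-3}\|g_i-g_j\|$ for all $i,j$. The piecewise linear interpolant of the points $(u\cdot g_i,r_i)$ then has slopes of size at most $n^3\Lambda$. It is the sum of one constant $r_i$ and at most $n$ terms $\mu\,\sigma(u\cdot g-\tau)$ with $|\mu|\le2n^3\Lambda$ and $|\tau|\le R$.
\end{proof}

The next lemma collects standard facts~\cite{neyshabur,jacot22,shenouda}.

\begin{lemma}
\label{lem:balance}
Solutions exist, and no feasible network with $L$ hidden layers of any widths has smaller cost. In a solution, the incoming weights and bias of each hidden neuron have the same norm as its outgoing weights. Hence
\begin{equation}
 a_{l+1}^2=a_l^2+\|b^l\|^2,\qquad 1\le l\le L .
 \label{eq:balance}
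\end{equation}
\end{lemma}

\begin{proof}
Fix a hidden layer of any feasible network. On the training set, its contribution to the next layer is a matrix $\sum_jo_jH_j^\top$. Here $o_j$ holds the outgoing weights of neuron $j$, and $H_j\in\RR^n$ holds its activations. Project each $o_j$ onto the column space of this matrix. The sum is unchanged, the cost does not increase, and the terms now lie in a space of dimension at most $n^2$.

Multiplying all parameters of neuron $j$ by $\sqrt{t_j}$ multiplies its term and its cost by $t_j$. Minimizing the cost over $t\ge0$ with the sum fixed is a linear program, and it has an optimal solution with at most $n^2$ nonzero entries. So width $n^2$ suffices in every layer. A feasible network is constructed in the next proof, and a minimizer exists by compactness.

If the two norms of a neuron differ, we can lower the cost without changing $F$, by rescaling the neuron or, when one norm is zero, by deleting it.
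\end{proof}

For a hidden layer $l$, let $D^l$ be the diagonal $0/1$ matrix that marks the neurons with positive activation on some training input. Define the linearization error
\[
 e_l=\max_i\|w^l_i-D^l(A^lw^{l-1}_i+b^l)\| .
\]
Let $\rho_l$ be the least number such that all $w^l_i$ lie within $\rho_l$ of one ray $\{yu:y\ge0\}$, where $u$ is a unit vector with nonnegative entries.

\begin{lemma}
\label{lem:apriori}
Every solution has the following properties.
\begin{enumerate}
\item[(a)] The sum $\sum_l(a_l-1)^2$ and the sum of the squared penalized biases are $O(\log Q)$. Also $P_l\le C$ for all $l$.
\item[(b)] $\sum_l(e_l/P_l)^2\le2n^2$.
\item[(c)] $\sum_l\rho_l^2\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:interp}, a network with one hidden layer and cost at most $1$ maps $x_i$ to $s_i/C_1$, where $2\le C_1\le C$. These values are positive. We can therefore append $L-1$ layers of width one, each with weight $C_1^{1/(L-1)}$, and obtain a feasible network. Thus a solution has $X(\theta)\le O(\log Q)$.

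Since $a^2-1\ge2\log a+(a-1)^2$, the excess is at least $2\log P+\sum_l(a_l-1)^2$ plus the squared penalized biases. Two inputs at distance at most $2$ have outputs at distance at least $1$, so $P\ge1/2$. This bounds both sums and gives $P\le C$. By~\eqref{eq:balance}, the $a_l$ are nondecreasing. Hence $\log P_l$ is convex in $l$ and $P_l\le\max(1,P)$. In particular, the training features have diameter at most $C$ in every layer.

(b) Let $V_l=\sum_{i<j}\|w^l_i-w^l_j\|^2$, so $V_0\le2n^2$. A neuron contributes to $e_l$ only if its pre-activations take both signs. Suppose they range from $-M^-$ to $M^+$. The neuron then contributes at most $(M^-)^2$ to $e_l^2$, and the ReLU lowers the squared difference of the extreme pair by at least $(M^-)^2$. Therefore $V_l\le a_l^2V_{l-1}-e_l^2$. Divide by $P_l^2$ and sum.

(c) Assume $s_1\ne s_2$. Let $\delta_l$ be the unit vector along $w^l_1-w^l_2$, and put $\kappa_l=\|A^l(I-\delta_{l-1}\delta_{l-1}^\top)\|_{\Fr}$. Then $\|A^l\delta_{l-1}\|^2=a_l^2-\kappa_l^2$, so
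\[
 1\le4\prod_l(a_l^2-\kappa_l^2)\le4P^2\exp\Big(-\sum_l\kappa_l^2/a_l^2\Big).
\]
Together with $\kappa_l\le a_l$ and $a_l^2\le2+2(a_l-1)^2$, this gives $\sum_l\kappa_l^2=O(\log Q)$. Since $2\kappa\le e^{\kappa^2}$, any product of $j$ consecutive $\kappa_l$ is at most $C2^{-j}$.

Let $\lambda_l$ be the distance from the origin to the line through $w^l_1$ and $w^l_2$. The closest point of the line in layer $l-1$ is orthogonal to $\delta_{l-1}$. Its affine image lies on the line through the two pre-activations $p_1,p_2$ of layer $l$, and has norm at most $\kappa_l\lambda_{l-1}+\|b^l\|$. If the image lies between $p_1$ and $p_2$, move it to $p_1$, which adds at most $C$ to the norm. After swapping indices if needed, the point is $(1+\alpha)p_1-\alpha p_2$ with $\alpha\ge0$. Now
\[
 \|(1+\alpha)\sigma(p_1)-\alpha\sigma(p_2)\|\le\|(1+\alpha)p_1-\alpha p_2\| .
\]
Hence $\lambda_l\le\kappa_l\lambda_{l-1}+C$. As $\lambda_0\le1$, we get $\lambda_l\le C$ for all $l$.

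The component of each $w^{l-1}_i$ orthogonal to $\delta_{l-1}$ therefore has norm at most $C$. It follows that $w^l_i$ is within $\zeta_l=C\kappa_l+\|b^l\|+e_l$ of $\tau_iD^lA^l\delta_{l-1}$ for some $\tau_i\in\RR$. Let $j$ maximize $|\tau_j|$. Each $w^l_i$ is then within $2\zeta_l$ of a real multiple of $w^l_j$. Both vectors are nonnegative, so applying $\sigma$ shows that the multiple can be taken nonnegative. Thus $\rho_l\le2\zeta_l$, and (c) follows from (a) and (b).
\end{proof}

\subsection{The Last Layers Are Nearly Trivial}

The following lemma completes a shorter network, which only has to separate the classes, to a feasible one. The completion also earns a discount on the late biases.

\begin{lemma}
\label{lem:complete}
Let $\theta'$ have $L-j$ hidden layers and no output bias, where $10\log L\le j\le L/2$. Suppose its outputs on class $2$ exceed its outputs on class $1$ by at least $\Gamma\ge1/2$. Suppose also that its training outputs differ by at most $C$ and, for problem (R), have size at most $C$. Then every solution $\theta$ satisfies
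\[
 X(\theta)\le X(\theta')-2\log\Gamma-\frac12\sum_{l\ge L/4}\|b'^l\|^2+O\Big(\frac{\log^2L}{j}\Big).
\]
\end{lemma}

\begin{proof}
Let $N=L-j+1$ and $\tau=(\log L)/N$. Multiply each $A'^l$ by $e^{-\tau}$ and each $b'^l$ by $e^{-\tau l}$. The new output $\phi$ is the old output divided by $L$. Each squared bias with $l\ge L/4$ is at least halved, and no bias grows.

The product of the norms $\|A'^l\|_{\Fr}$ is at least $1/4$. The inequality $a^2\ge1+2\log a$ then gives $\sum_l\|A'^l\|_{\Fr}^2\ge N-3$. So the cost of the weights drops by at least
\[
 (2\tau-2\tau^2)(N-3)\ge2\log L-O(\log^2L/L).
\]

For (R), let $\phi_1$ be the largest value of $\phi$ on class $1$, and put $\beta=\Gamma/L$. Add three layers of width one that compute
\[
 \nu_1=\sigma(\phi_1+\beta-\phi),\quad\nu_2=\sigma(\beta-\nu_1),\quad\nu_3=\sigma(\nu_2+\beta).
\]
Then $\nu_3=\beta s_i$ on input $x_i$. The first of these layers reuses the output row of $\theta'$, the other two have weights $\pm1$, and the new biases have size at most $C/L$. Give each of the remaining $j-2$ matrices the single entry $(L/\Gamma)^{1/(j-2)}$. They add $2\log(L/\Gamma)+O(\log^2L/j)$ to the excess, and the resulting network is feasible.

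For (M), choose a sign and $\beta\in[0,C/L]$ so that $\pm\phi+\beta\ge0$ on the training set. Pass this value through $j$ weights equal to $(L/\Gamma)^{1/j}$, and restore the sign in the last one. The classes are now separated by a gap of at least $1$, so a choice of the free output bias makes the network feasible.

In both cases the claim follows from Lemma~\ref{lem:balance}.
\end{proof}

In (M), replacing $F$ by $3-F$ and swapping the two labels preserves solutions. We allow this change in the next lemma.

\begin{lemma}
\label{lem:near}
Let $K=\lceil L^{1/20}\rceil$. Every solution admits a layer $q<L-K$, numbers $y_i\ge0$, a number $\xi\le CL^{-1/40}$, and vectors $v_q,\dots,v_L$ with $v_l=\sigma(A^lv_{l-1})$ for $l>q$, such that the following hold. The number $v_{L+1}=A^{L+1}v_L$ is positive, and for $q\le l\le L+1$,
\[
 |a_l-1|\le\xi,\qquad\big|\|v_l\|-1\big|\le\xi .
\]
For $q\le l\le L$ and all $i$,
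\[
 \|b^l\|\le\xi,\qquad\|w^l_i-y_iv_l\|\le\xi .
\]
For (R), also $|b^{L+1}|\le\xi$ and $|y_i-s_i|\le\xi$.
\end{lemma}

\begin{proof}
\emph{Small biases.} Let $j=\lceil L^{1/4}\rceil$. By Lemma~\ref{lem:apriori}, some block of $j+1$ consecutive layers before layer $L/2$ satisfies
\[
 \sum_{l\in\text{block}}\big((a_l-1)^2+\|b^l\|^2+(Pe_l/P_l)^2\big)\le Cj/L .
\]
By Cauchy--Schwarz, each of $|a_l-1|$, $\|b^l\|$ and $Pe_l/P_l$ sums over the block to at most $\zeta=CL^{-1/4}$.

Replace the ReLU by $D^l$ in the first $j$ layers of the block, and multiply its $j+1$ affine maps into one. The new matrix has Frobenius norm at most $e^\zeta$, and the new bias has norm at most $\zeta e^\zeta$. The replaced layers contributed at least $-2\zeta$ to the excess, so the excess rises by $O(\zeta)$ at most. An error in layer $l$ is amplified by at most $P/P_l$, so each training output moves by at most $\zeta$.

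Drop the output bias and apply Lemma~\ref{lem:complete} with $\Gamma=1-2\zeta$. The old layers $l\ge L/2$ now have indices at least $L/4$. We conclude that the penalized biases of $\theta$ in layers $l\ge L/2$ have squares summing to at most
\[
 O(\zeta)+O(\log^2L/j)\le CL^{-1/5}.
\]
By~\eqref{eq:balance}, the values $a_l^2$ for $l\ge L/2$ differ by at most $CL^{-1/5}$. By Lemma~\ref{lem:apriori}(a), one of them is within $CL^{-1/2}$ of $1$. So $|a_l-1|\le CL^{-1/5}$ for all $l\ge L/2$. Over the layers $l\ge L-2K$, the quantities $|a_l-1|$ and the norms of the penalized biases therefore sum to at most $CL^{-3/40}$.

\emph{A common ray.} Below, $\xi$ is $CL^{-1/40}$ with $C$ enlarged as needed. Lemma~\ref{lem:apriori}(c) gives a layer $q$ with $L-2K\le q<L-K$ and $\rho_q\le C/\sqrt K\le\xi$. Let $v_q\ge0$ be the unit direction of its ray, and put $y_i=v_q\cdot w^q_i\ge0$. By positive homogeneity,
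\[
 \|w^l_i-y_iv_l\|\le a_l\|w^{l-1}_i-y_iv_{l-1}\|+\|b^l\| .
\]
Hence $\|w^l_i-y_iv_l\|\le\xi$ for $q\le l\le L$, and
\begin{equation}
 |F(x_i)-b^{L+1}-y_iv_{L+1}|\le\xi .
 \label{eq:out}
\end{equation}
Also $\|v_l\|\le1+\xi$ for $q\le l\le L+1$. In (R), \eqref{eq:out} forces $v_{L+1}>0$. In (M) it forces $v_{L+1}\ne0$, and we make it positive by the change described above.

\emph{No loss of gain.} Let $\theta'$ consist of the first $q$ layers followed by the output row $v_q^\top$. Then $X(\theta')\le X(\theta)+O(\xi)$, and the outputs of $\theta'$ are the $y_i$. By~\eqref{eq:out}, they separate the classes with gap $\Gamma=(1-2\xi)/v_{L+1}\ge1/2$. They differ by at most $C$, so $1/v_{L+1}\le C$. In (R), \eqref{eq:out} then gives $y_i\le C$.

Lemma~\ref{lem:complete} with $j=L-q\ge K$ yields $2\log\Gamma\le O(\xi)$, that is, $v_{L+1}\ge1-O(\xi)$. Since $v_{L+1}\le\|v_l\|\,P/P_l$, every $\|v_l\|$ is at least $1-O(\xi)$. In (R), \eqref{eq:out} now gives $y_i=s_i+O(\xi)$. Enlarging $\xi$ completes the proof.
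\end{proof}

\subsection{From Approximate to Exact Collapse}

\begin{theorem}
\label{thm:collapse}
There is an absolute constant $c_0$ such that the following holds whenever $L\ge(2n/\Delta)^{c_0}$. For every solution of (R) or (M), there is a vector $v$ with $1/2\le\|v\|\le2$ and
\begin{equation}
 w^*(x)=(F^*(x)-b^{L+1})\,v\qquad\text{for all }x\in\RR^d .
 \label{eq:main}
\end{equation}
For (R), moreover, in each of the last $\lceil L^{1/20}\rceil$ hidden layers the matrix $[A^l,b^l]$ has rank one and $w^l(x_i)$ depends only on $s_i$.
\end{theorem}

\begin{proof}
We use the notation of Lemma~\ref{lem:near}, and choose $c_0$ so that $n^4\sqrt\xi$ is below a small absolute constant. We treat the layer $l=L$, and for (R) we continue downward to $l=L-K+1$. At each step we assume that
\begin{equation}
 [A^{l+1},b^{l+1}]=u\,[c^\top,b]
 \label{eq:ind}
\end{equation}
for a unit vector $u\ge0$. The rest of the network then sees only the scalar $g(x)=c\cdot w^l(x)+b$, and layer $l+1$ costs $\|c\|^2+b^2$, with $b^2$ omitted in (M). For (R) we also assume that $g(x_i)$ depends only on $s_i$. Both assumptions hold for $l=L$, with $u=1$ and $g=F$.

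\emph{Step 1: main and side neurons.} We have $\|c\|=a_{l+1}$ and $c\cdot v_l=\|v_{l+1}\|$, and both are $1+O(\xi)$. Therefore
\begin{equation}
 g(x_i)=b+y_i\,c\cdot v_l+O(\xi).
 \label{eq:g}
\end{equation}
Let $i_1$ maximize $g$ over class $1$, let $i_2$ minimize $g$ over class $2$, and put $g_s=g(x_{i_s})$. Then $g_2-g_1\ge1-O(\xi)$ and
\begin{equation}
 g_2-g_1=(1+O(\xi))(y_{i_2}-y_{i_1}).
 \label{eq:gap}
\end{equation}
Also $y_i\ge1-O(\xi)$ on class $2$, and on both classes in (R).

Write $\tilde w(x)=(w^{l-1}(x),1)$ and $\tilde w_i=\tilde w(x_i)$. By Lemma~\ref{lem:balance}, the incoming weights and bias of neuron $j$ in layer $l$ form a vector $|c_j|\,\omega_j$ with $\|\omega_j\|=1$. We ignore neurons with $c_j=0$, all of whose parameters vanish. With $\mu_j=c_j|c_j|$,
\[
 g(x)=b+\sum_j\mu_j\,\sigma(\omega_j\cdot\tilde w(x)).
\]
Neuron $j$ costs $2|\mu_j|$, and $\sum_j|\mu_j|=\|c\|^2=1+O(\xi)$.

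Let $\alpha_j=\omega_j\cdot(v_{l-1},0)$, and let $\beta_j$ be the last entry of $\omega_j$. Then $\alpha_j^2+\beta_j^2\le(1+\xi)^2$, and $\omega_j\cdot\tilde w_i$ is within $\xi$ of $\alpha_jy_i+\beta_j$. Note that $|\alpha_j|\ge0.9$ implies $|\beta_j|\le0.45$.

Call $j$ a \emph{main} neuron if $\mu_j>0$ and $\alpha_j\ge0.9$, and a \emph{side} neuron otherwise. Main neurons are active whenever $y_i\ge1-O(\xi)$. Define
\[
 m=\sum_{\text{main}}\mu_j\omega_j,\quad M=\sum_{\text{main}}\mu_j,\quad\epsilon=\sum_{\text{side}}|\mu_j| .
\]
Let $E_i$ be the total contribution of the side neurons to $g(x_i)$. Then
\begin{equation}
 |E_i-E_{i'}|\le\epsilon\,\|w^{l-1}_i-w^{l-1}_{i'}\| .
 \label{eq:lip}
\end{equation}

For a side neuron, the function $y\mapsto\mathrm{sign}(\mu_j)\,\sigma(\alpha_jy+\beta_j)$ has secant slope at most $0.9$ between $y_{i_1}$ and $y_{i_2}$. This is immediate unless $\mu_j<0$ and $\alpha_j<-0.9$. In that case the function takes values in $[-0.45,0]$ for $y\ge0$, so the bound holds again. For a main neuron the slope is at most $1+\xi$.

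Comparing with~\eqref{eq:gap} gives $1-O(\xi)\le(1+\xi)M+0.9\epsilon$. Since $M+\epsilon=1+O(\xi)$, we get $\epsilon=O(\xi)$ and $M=1+O(\xi)$. The share of the gap that is due to the side neurons,
\[
 \chi=\frac{E_{i_2}-E_{i_1}}{g_2-g_1},
\]
satisfies $-2\epsilon\le\chi\le(0.9+O(\xi))\epsilon$.

We now replace layer $l$ by a single neuron whose contribution is $\lambda\,\sigma(m\cdot\tilde w)$, with $0<\lambda\le1+0.92\epsilon$. This neuron costs $2\lambda\|m\|$. We will restore feasibility at an additional cost of at most $O(n^4\sqrt\xi\,\epsilon)$.

\emph{Step 2: feasibility for (M).} By~\eqref{eq:g} and~\eqref{eq:lip},
\[
 |E_i-E_{i_s}|\le2\epsilon\,|g(x_i)-g_s|+O(\xi\epsilon).
\]
As $2\epsilon\le1$, the main part $g(x_i)-b-E_i$ is at least $g_2-b-E_{i_2}-O(\xi\epsilon)$ on class $2$. On class $1$ it is at most $g_1-b-E_{i_1}+O(\xi\epsilon)$.

The value $\sigma(m\cdot\tilde w_i)$ equals the main part on class $2$, where all main neurons are active. By convexity it is at most the main part on class $1$. So it separates the classes with a gap of at least $(g_2-g_1)(1-\chi-O(\xi\epsilon))$. Taking $\lambda=1+0.92\epsilon$ restores a gap of $g_2-g_1\ge1$. The output bias is free, so there is no additional cost.

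\emph{Step 3: feasibility for (R).} Here $g(x_i)=g_{s_i}$, and all main neurons are active on all training inputs. Put $r_i=E_i-E_{i_{s_i}}$, so that $r_i=O(\xi\epsilon)$ by~\eqref{eq:lip}. Then
\begin{equation}
 m\cdot\tilde w_i+r_i=g_{s_i}-b-E_{i_{s_i}}>0 .
 \label{eq:repair}
\end{equation}
We claim that for all $i,i'$,
\begin{equation}
 |r_i-r_{i'}|\le O(\sqrt\xi\,\epsilon)\,\|w^{l-2}_i-w^{l-2}_{i'}\| .
 \label{eq:claim}
\end{equation}
If $s_i\ne s_{i'}$, the norm on the right is at least $1/2$, and the claim follows from $r_i,r_{i'}=O(\xi\epsilon)$.

Suppose $s_i=s_{i'}$. Let $\delta=w^{l-2}_i-w^{l-2}_{i'}$ and $\delta'=w^{l-1}_i-w^{l-1}_{i'}$. The definition of $v_{l-1}$ gives $v_{l-1}^\top A^{l-1}v_{l-2}=\|v_{l-1}\|^2$. Expanding the square, we find
\[
 \|A^{l-1}-v_{l-1}v_{l-2}^\top\|_{\Fr}^2=O(\xi).
\]
Hence the pre-activation of layer $l-1$ on $x_i$ is within $O(\sqrt\xi)$ of $y_iv_{l-1}$, and likewise for $x_{i'}$. Since $v_{l-1}\ge0$ and $y_i,y_{i'}\ge1/2$, the part of $v_{l-1}$ on the neurons that are inactive on $x_i$ or $x_{i'}$ has norm $O(\sqrt\xi)$.

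We can write $\delta'=DA^{l-1}\delta$, where $D$ is diagonal, has entries in $[0,1]$, and equals $1$ on the neurons active on both inputs. Thus
\begin{equation}
 \big\|\delta'-(v_{l-2}\cdot\delta)\,v_{l-1}\big\|=O(\sqrt\xi)\,\|\delta\| .
 \label{eq:dir}
\end{equation}
Because $g(x_i)=g(x_{i'})$, we also have
\[
 |m\cdot(\delta',0)|=|E_i-E_{i'}|\le\epsilon\|\delta'\|=O(\xi)\|\delta\| .
\]
On the other hand, $m\cdot(v_{l-1},0)\ge0.9M\ge0.8$. By~\eqref{eq:dir}, first $|v_{l-2}\cdot\delta|$ and then $\|\delta'\|$ are $O(\sqrt\xi)\|\delta\|$. Now~\eqref{eq:lip} gives~\eqref{eq:claim}.

The vectors $w^{l-2}_i$ have norm $O(1)$. By Lemma~\ref{lem:interp}, we can add neurons to layer $l-1$, and connect them to the single new neuron, so that its pre-activation becomes the left side of~\eqref{eq:repair}. This costs $O(n^4\sqrt\xi\,\epsilon)$. The rescaling that balances the new neuron changes this cost by a bounded factor, as $\lambda$ and $\|m\|$ are close to $1$.

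Take $\lambda=1/(1-\chi)\le1+0.92\epsilon$, and replace $b$ by
\[
 b'=g_1-\lambda(g_1-b-E_{i_1})=b+O(\epsilon).
\]
By~\eqref{eq:repair} and the definition of $\chi$, the new value of $g(x_i)$ is exactly $g_{s_i}$ for every $i$. The network is therefore feasible. Since $|b|\le\xi$ and $\epsilon=O(\xi)$, the change of bias costs at most $O(\xi\epsilon)$.

\emph{Step 4: comparison.} In both problems, the cost changes by at most
\begin{align*}
 &2\lambda\|m\|-2M-2\epsilon+O(n^4\sqrt\xi\,\epsilon)\\
 &\qquad\le2(\|m\|-M)+\big(1.84-2+O(n^4\sqrt\xi)\big)\epsilon\\
 &\qquad\le2(\|m\|-M)-0.1\,\epsilon .
\end{align*}
By Lemma~\ref{lem:balance}, this change cannot be negative. Since $\|m\|\le M$, we must have $\epsilon=0$ and $\|m\|=M$. So there are no side neurons, and all $\omega_j$ equal one unit vector $\omega$. This means that $c\ge0$ and $[A^l,b^l]=c\,\omega^\top$. For every $x\in\RR^d$,
\begin{align*}
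 w^l(x)&=c\,\sigma(\omega\cdot\tilde w(x)),\\
 g(x)&=b+\|c\|^2\sigma(\omega\cdot\tilde w(x)).
\end{align*}
For $l=L$ this is~\eqref{eq:main} with $v=c/\|c\|^2$. The change allowed before Lemma~\ref{lem:near} only reverses the sign of $v$.

In (R), the neuron $\omega$ is active on all training inputs, so $\omega\cdot\tilde w_i$ and $w^l_i$ depend only on $s_i$. Both assumptions of the induction now hold for layer $l-1$, with $u=c/\|c\|$.
\end{proof}

\section{Bounds for Shared Training Inputs Setting}

Let $(x_i,s_i,t_i)$, $i\le n$, be independent copies of a triple $(x,s,t)$. We consider a solution of (R), and measure its true source error by
\[
 R_{S,\eta}=\mathbb P\big(|F^*(x)-s|\ge\eta\big).
\]
This quantity does not involve the target task and can be estimated on a source validation set. A head is \emph{$\Lambda$-Lipschitz} if each of its scores is.

\begin{theorem}
\label{thm:shared}
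Whenever the source sample and the depth satisfy the conditions of Theorem~\ref{thm:collapse}, every solution of (R) has the following properties for all $\gamma>0$.
\begin{enumerate}
\item[(a)] Over all functions $k$,
\[
 \min_k\widehat R_{\mcT,\gamma}(w^*,k)=1-\MPA(\mcT|\mcS).
\]
A $2\gamma$-Lipschitz affine head attains the minimum.
\item[(b)] Outside an event of probability at most $\delta$, every $\Lambda$-Lipschitz head $k^*$ that attains the minimum satisfies
\begin{align*}
 &\big|R_T(w^*,k^*)-(1-\MPA(\mcT|\mcS))\big|\\
 &\qquad\le R_{S,\gamma/(4\Lambda)}+\sqrt{\frac{\log(2m_T^2/\delta)}{2n}} .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:main}, the training features take only the two values $\bar w_s=(s-b^{L+1})v$. At each of them, at most one label has margin $\gamma$. So no head is correct with margin $\gamma$ on more than an $\MPA(\mcT|\mcS)$ fraction of the sample. To attain this, map $\bar w_s$ to $\gamma$ times the indicator vector of $f_{\mathrm{mp}}(s)$, and extend affinely, with no dependence on the directions orthogonal to $v$. Since $\|\bar w_2-\bar w_1\|\ge1/2$, this head is $2\gamma$-Lipschitz.

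For (b), an optimal head gives margin $\gamma$ at $\bar w_s$ to a label $\pi(s)$, where $\pi$ is a majority predictor. If $|F^*(x)-s|<\gamma/(4\Lambda)$, then~\eqref{eq:main} gives $\|w^*(x)-\bar w_s\|<\gamma/(2\Lambda)$. Each score moves by less than $\gamma/2$, and the head predicts $\pi(s)$. Therefore
\[
 |R_T(w^*,k^*)-\mathbb P(t\ne\pi(s))|\le R_{S,\gamma/(4\Lambda)} .
\]
It remains to apply Hoeffding's inequality and a union bound to the $m_T^2$ possible maps $\pi$.
\end{proof}

Part (a) turns Lemma~1 of~\cite{mpa} into an equality, and shows that the assumption made there holds even for affine heads. For the affine head of part (a), the source term in (b) is $R_{S,1/8}$.

\section{Bounds for Different Training Inputs Setting}

Now let $\mcT=\{(z_i,t_i)\}_{i=1}^p$ be drawn independently of $\mcS$ from an arbitrary distribution on $\RR^d\times\{1,2\}$. Following~\cite{leep,mpa}, we give the target inputs dummy source labels. For a threshold $\tau$, let $\tilde\mcS_\tau$ assign label $2$ to $z_i$ if $F^*(z_i)>\tau$, and label $1$ otherwise. Define
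\[
 \MPA^*=\max_\tau\MPA(\mcT|\tilde\mcS_\tau).
\]
This score can be computed by sorting the $p$ source outputs.

\begin{theorem}
\label{thm:different}
Under the conditions of Theorem~\ref{thm:collapse}, consider any solution of (R) or (M).
\begin{enumerate}
\item[(a)] For every head $k$, the risk $R_T(w^*,k)$ is at least the Bayes risk of predicting $t$ from the number $F^*(z)$.
\item[(b)] The smallest training error of an affine head is exactly $1-\MPA^*$. With probability at least $1-\delta$, every affine head $k^*$ that attains it satisfies
\[
 \big|R_T(w^*,k^*)-(1-\MPA^*)\big|\le4\sqrt{\frac{\log(2/\delta)}{2p}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) holds because~\eqref{eq:main} is valid on all of $\RR^d$. By the same identity, the difference between the two scores of an affine head is an affine function of $F^*(z)$, and every such function arises. Affine heads therefore compute the constant rules and the threshold rules on $F^*(z)$. The best training accuracy of these rules is $\MPA^*$.

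The error event of such a rule says that the real variable $\arctan F^*(z)+4t$ lies in a union of at most two intervals. By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart}, with probability at least $1-\delta$ every interval has empirical mass within $2\sqrt{\log(2/\delta)/(2p)}$ of its true mass.
\end{proof}

\section{Discussions}

The collapse is caused by depth. Suppose a network with one hidden layer has training features that depend only on $s_i$. Some neuron then takes different values on the two classes, so the classes are linearly separable. On non-separable data, therefore, two inputs of the same class always have different features. A target task that singles out one of these feature vectors has $\MPA<1$, although some head fits it perfectly.

Theorem~\ref{thm:collapse} also limits the usual remedies for poor transfer. A larger head cannot recover anything beyond the source output. In (R), neither discarding nor retraining fewer than $L^{1/20}$ of the final hidden layers can raise the training accuracy on shared inputs above the MPA.

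Our results concern global minimizers of fully connected networks on binary source tasks. They do not cover residual architectures, the cross-entropy loss or gradient dynamics, so they explain the experiments of~\cite{mpa} only in an idealized model. The exponent $c_0$ from our proof is large, and we have not tried to reduce it. We do not prove that $R_{S,\eta}$ is small, since this depends on the source distribution. Finally, the proof uses that there are two classes in Lemma~\ref{lem:complete} and in Steps~1--3, and in (R) it uses that both label values are positive.

\section{Conclusion}

At polynomial depth, a minimum-norm ReLU network trained on a binary task keeps nothing in its last hidden layer except its own output. For such networks, scores computed from source labels and outputs give the best training accuracy of the transferred model exactly, and bound its true risk from both sides. Which information survives when the source task has more than two classes remains open.

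\end{document}
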